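# Entropy and the Limits of Conditional Independence Testing with a Single Nonstationary Realization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many time series are observed only once, under mechanisms that change while the data are being recorded. Conditional independence tests now exist for this setting, but their guarantees require accurate estimates of two time-varying regression functions. It has not been known which kinds of nonstationarity allow a valid test to have power.

We answer this question for bounded, weakly dependent time series and all closed shift-invariant classes of equicontinuous regression functions. Conditional independence is testable against covariance alternatives *if and only if*, at each covariate value, at least one of the two regressions evolves with zero topological entropy. A single test works for all such classes without knowing them. We then find the minimax separation rate when the errors are martingale differences and the model contains a linear covariate. If one regression is unrestricted, this rate is $n^{-1/2}$ plus the minimax online forecasting regret per observation of the other, for every regression class. The test attaining it needs no mixing or stationarity. In particular, root-$n$ power is possible exactly when the total variation of the drift is $O(n^{1/4})$.

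**Contents**

1 Introduction
2 The Testing Problem and a Universal Test
3 Assumptions and the Main Theoretical Result
4 Exact Rates and the Balanced dGCM
5 Future Work
A Extensions
B Auxiliary Results
C Proofs

## 1 Introduction

Tests of conditional independence (CI) ask whether $X$ and $Y$ are independent given $Z$. They underlie causal discovery, variable selection for forecasting, and tests of Granger noncausality. Shah and Peters [SP20] proved that, when $Z$ is continuous, a valid test has no power unless the null hypothesis is restricted. They proposed the generalized covariance measure (GCM), which sums products of regression residuals.

Wieck-Sosa, Haddad, and Ramdas [WHR25] brought this approach to a single realization of a nonstationary nonlinear time series. Their dynamic GCM (dGCM) is valid when the time-varying regression functions are estimated well enough, which they verify for smooth locally stationary models. They leave open regression functions of bounded variation in time, and they ask about nonstationarity more complex than cyclostationarity. We determine how far such a theory can go.

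**The hardness of testing with one realization.** A single realization creates an obstacle unrelated to the continuity of $Z$. A common movement in $X$ and $Y$ may be a drift of their deterministic means, which the null permits. It may also be correlated noise, which the null forbids. Without replicates, only a restriction on the drift can separate the two. Known impossibility results for time series have other causes, namely a continuous conditioning variable [BP24] or ergodicity without mixing assumptions [Rya19; Yao26].

**What the existing literature requires.** Malinsky and Spirtes [MS19] treat linear Gaussian models with stochastic trends. The dGCM and the recent test of Shi and Shah [SS26] allow nonlinear time-varying regressions. Both require the two regression estimates to be consistent, with errors whose product is $o(n^{-1/2})$. These are sufficient conditions on particular estimators.

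For iid data, balancing weights can remove the need to estimate one of the regressions [HW21; Gu+26; Gu26]. The lower bounds in the last two papers concern the least favorable class with given error budgets. Work on adaptively collected data includes debiasing and lower bounds for linear models [Des+18; Lin+23], and semiparametric methods with known assignment probabilities [LKW23; LM24]. Our characterizations hold class by class.

**Our results.**

- Theorem 3.1 gives a necessary and sufficient condition for testability: at each covariate value, one of the two regressions must have zero entropy. Neither smoothness in time nor periodicity is needed.
- Theorem 4.1 turns any online forecaster of $Y$ into a CI test with finite-sample validity. It assumes nothing about $X$ except boundedness.
- Theorem 4.2 shows that this test attains the minimax rate for every regression class. It also gives the rate when both regressions have a time-varying coefficient from a given class. Corollary 4.1 derives sharp thresholds for total variation, breaks, and smoothness.

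**Earlier ideas that we use.** The link between entropy and the separation of signal from noise goes back to Furstenberg [Fur67]. The closest precursor of the sufficiency half of Theorem 3.1 is McGoff and Nobel [MN20], who study least squares over a given zero-entropy family. Our block dictionaries come from universal coding [Ziv78]. The necessity half rests on Austin's weak Pinsker theorem [Aus18].

In Section 4, the dual description of regret and its chaining bound are due to Rakhlin and Sridharan [RS14], and the entropy tradeoff follows Yang and Barron [YB99]. Our balancing step is a sequential relative of [Gu26] and of defensive forecasting [VTS05]. The lower bounds use the innovations representation of a mixture [Kai68].

**Paper outline.** Section 2 states the problem and the universal test. Section 3 contains the main theorem, and Section 4 the rates. Section 5 discusses limitations. Extensions, auxiliary results, and proofs are in Sections A, B, and C.

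## 2 The Testing Problem and a Universal Test

### 2.1 Setting and notation

We observe $W_t=(X_t,Y_t,Z_t)\in[-1,1]^2\times[0,1]^d$ for $t\in[n]=\{1,\dots,n\}$. The distribution may change with $n$, and $Z_t$ may contain lags. Write

$$X_t=f_t(Z_t)+\varepsilon_t,\qquad Y_t=g_t(Z_t)+\xi_t,$$

where $f_t(Z_t)=\mathbb E(X_t\mid Z_t)$ and $g_t(Z_t)=\mathbb E(Y_t\mid Z_t)$. The expected conditional covariance is $\rho_t=\mathbb E(\varepsilon_t\xi_t)$. A test is a measurable function $\varphi$ of the data with values in $[0,1]$. A *sign* is a random variable with values in $\{-1,1\}$. The constant $C$ may change from line to line.

### 2.2 Drift classes and their entropy

A *drift class* is a nonempty set $\mathcal S\subset[-1,1]^{\mathbb Z}$ that is closed under pointwise limits and under time shifts in both directions. Let $N_L(\mathcal S,\gamma)$ be the $\gamma$-covering number of $\{(a_1,\dots,a_L):a\in\mathcal S\}$ in the maximum norm. The topological entropy of the shift on $\mathcal S$ is

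$$h(\mathcal S)=\lim_{\gamma\downarrow0}\limsup_{L\to\infty}\frac1L\log N_L(\mathcal S,\gamma).$$

**Example 2.1 (Zero and positive entropy).** The following families have covering numbers polynomial in $L$, so their closures have zero entropy:

- sequences with a fixed bound on their $p$-variation, which include uniformly Hölder functions of $t/n$ with a bounded number of breaks;
- sums of a bounded number of sinusoids with bounded amplitudes and arbitrary frequencies;
- chirps $\cos q(t)$, where $q$ is any polynomial of bounded degree.

Averages and products of two zero-entropy classes also have zero entropy. In contrast, the sequences whose increments are at most $\epsilon$ have positive entropy for every fixed $\epsilon>0$.

### 2.3 The null hypothesis and the alternatives

We test the null hypothesis of [WHR25],

$$X_t\perp\!\!\!\perp Y_t\mid Z_t\quad\text{for all }t\in[n],\tag{1}$$

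under which every $\rho_t$ vanishes. For a zero-entropy drift class $\mathcal W$ of weights and a separation $r>0$, the alternative is

$$\sup_{w\in\mathcal W}\Big|\frac1n\sum_{t=1}^n w_t\rho_t\Big|\ge r.\tag{2}$$

Indicators of half-lines give the partial-sum alternatives targeted by the dGCM. Periodic weights capture dependence confined to one season. Subsection A.1 treats dependence beyond covariances.

### 2.4 Main ideas and the algorithm

A zero-entropy sequence uses few distinct short patterns. We can therefore estimate it by cutting the series into short blocks and clustering the blocks, with no model for how they follow one another.

Fix $\gamma$ with $1/\gamma\in\mathbb N$ and a rate $\nu>0$. Put $L=\lceil\sqrt{\log (2n)}\rceil$. A *dictionary* is a set of at most $e^{\nu L}$ words of length $L$ over the alphabet $\gamma\mathbb Z\cap[-1,1]$. Let $\mathcal D_n$ consist of all vectors obtained by concatenating words from a single dictionary and truncating at length $n$.

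**Algorithm 1** The universal dGCM test

*Input:* the data, $\gamma$, $\nu$, $r$, and a continuous partition of unity $\psi_1,\dots,\psi_J$ on $[0,1]^d$.

1. For each $j$, let $\hat f^j$ minimize $\sum_t\psi_j(Z_t)(X_t-u_t)^2$ over $u\in\mathcal D_n$. Define $\hat g^j$ from $Y$ in the same way.
2. Compute $\hat R_t=\sum_j\psi_j(Z_t)(X_t-\hat f^j_t)(Y_t-\hat g^j_t)$.
3. Reject if $\max_{w\in\mathcal D_n}|n^{-1}\sum_tw_t\hat R_t|>r/2$.

For the converse, we show that every positive-entropy class contains the sample paths of a nondegenerate weakly dependent process $F$. If $F'$ is an independent copy, then

$$F+(F'-\mathbb EF)=F'+(F-\mathbb EF).$$

On the left, $F$ is the drift and $F'$ supplies the noise. On the right, the roles are exchanged. Doing this for both series moves their correlation from the drift into the noise without changing the data.

## 3 Assumptions and the Main Theoretical Result

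### 3.1 Assumptions on dependence and nonstationarity

Call a process $W'$ *$m$-dependent* if $(W'_s)_{s\le t}$ and $(W'_s)_{s\ge t+m}$ are independent for every $t$. A *profile* is a positive sequence $\delta=(\delta_m)_{m\ge1}$ tending to zero.

**Assumption 3.1 (Temporal dependence).** *For each $m$, the process $W$ can be coupled with an $m$-dependent process $W'$ on the same state space so that $n^{-1}\sum_t\mathbb E\|W_t-W'_t\|_1\le\delta_m$.*

Suppose the functional dependence measure [Wu05] of $W$ is $O(l^{-\beta})$ at lag $l$, with $\beta>1$, as in Section 4 of [WHR25]. Conditioning on the last $m$ inputs then gives $\delta_m=O(m^{1-\beta})$.

**Assumption 3.2 (Nonstationarity).** *The regression functions are restrictions to $[n]$ of sequences $f\in\mathcal F$ and $g\in\mathcal G$. Here $\mathcal F$ and $\mathcal G$ are nonempty sets of two-sided sequences of functions $[0,1]^d\to[-\frac13,\frac13]$ with a common modulus of continuity $\varpi$. Both sets are closed under pointwise limits and time shifts.*

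The bound $\frac13$ only leaves room for noise. The laws of the covariates and errors may change arbitrarily over time, and we impose no exogeneity. By the Arzelà–Ascoli theorem,

$$\mathcal F(z)=\{(f_t(z))_{t\in\mathbb Z}:f\in\mathcal F\}$$

is a drift class for each $z$, and so is $\mathcal G(z)$.

### 3.2 The entropy dichotomy

Let $\mathcal P_{0,n}$ and $\mathcal P_{1,n}$ be the distributions satisfying both assumptions together with (1) and (2), respectively. We say that CI is *testable* over $(\mathcal F,\mathcal G)$ if, for every profile $\delta$, zero-entropy $\mathcal W$, $r>0$, and $\alpha\in(0,1)$, some tests $\varphi_n$ satisfy

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_{0,n}}\mathbb E_P\varphi_n\le\alpha,\qquad\liminf_{n\to\infty}\inf_{P\in\mathcal P_{1,n}}\mathbb E_P\varphi_n\ge1-\alpha.\tag{3}$$

**Theorem 3.1.** *CI is testable over $(\mathcal F,\mathcal G)$ if and only if*

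$$\min\{h(\mathcal F(z)),\,h(\mathcal G(z))\}=0\quad\text{for every }z\in[0,1]^d.\tag{4}$$

*More precisely:*

*(a) The inputs of Algorithm 1 can be chosen, depending only on $(\varpi,\delta,r,\alpha,d)$, so that (3) holds for every pair satisfying (4) and every zero-entropy $\mathcal W$.*

*(b) Suppose (4) fails at $z$. Then there are a profile $\delta$, a separation $r>0$, and an integer $M$ with the following property. If $\mathcal W$ consists of the shifts of the indicator of $M\mathbb Z$, then for all $n\ge M$ and all tests $\varphi$,*

$$\inf_{P\in\mathcal P_{1,n}}\mathbb E_P\varphi\le\sup_{P\in\mathcal P_{0,n}}\mathbb E_P\varphi.$$

*This remains true if $Z_t\equiv z$ and the entire processes $X$ and $Y$ are independent under the null. If $\mathcal F(z)=\mathcal G(z)$, one can take $M=1$. If $\mathcal F(z)$ and $\mathcal G(z)$ are convex, a single alternative and nulls with iid errors suffice.*

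Condition (4) is the exact form of double robustness in this problem. One regression may change arbitrarily at every step. Which regression is the stable one may depend on $z$, and the analyst need not know it. Part (b) shows that no other method can enlarge the scope of part (a).

## 4 Exact Rates and the Balanced dGCM

We now let the separation shrink with $n$. The classes in this section may depend on $n$ and need not be shift-invariant.

### 4.1 Setting and notation

Keep $|X_t|,|Y_t|\le1$. Let $Z_t=(V_t,U_t)\in\mathcal V\times[-1,1]$, where $\mathcal V$ is a standard Borel space. Let $\mathcal H_t$ be the history up to time $t$, and let $\mathbb E_t$ condition on $(\mathcal H_{t-1},Z_t)$. In this section, put

$$\bar X_t=\mathbb E_tX_t,\quad\bar Y_t=\mathbb E_tY_t,\quad\varepsilon_t=X_t-\bar X_t,\quad\xi_t=Y_t-\bar Y_t,\quad c_t=\mathbb E_t(\varepsilon_t\xi_t).$$

Let $\mathcal G$ be any nonempty class of sequences $(g_t)_{t\le n}$ of measurable functions $\mathcal V\to[-\frac12,\frac12]$. For measurability, we assume that it has a countable pointwise dense subset. We add one linear term:

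$$\mathcal G^+=\{(g_t(v)+\theta u)_{t\le n}:\ g\in\mathcal G,\ |\theta|\le1\}.$$

In *Model 1*, $\bar Y_t=g^*_t(Z_t)$ for some $g^*\in\mathcal G^+$, and $X$ is unrestricted. *Model 2* also requires $\bar X_t=f_t^*(Z_t)$ for some $f^*\in\mathcal G^+$. Like the general framework of [WHR25], these models restrict the dependence of the errors but not that of the covariates. Subsection A.2 treats autocorrelated errors.

The null hypothesis is $X_t\perp\!\!\!\perp Y_t\mid(\mathcal H_{t-1},Z_t)$ for all $t$. The nulls in our lower bounds also satisfy (1). The alternative is

$$\max_{s\le n}\Big|\sum_{t\le s}c_t\Big|\ge nr\quad\text{almost surely}.$$

Fix $\alpha\in(0,\frac12)$. Let $r_n^{(i)}(\mathcal G)$ be the infimum of the $r$ for which some test has both error probabilities at most $\alpha$ throughout Model $i$.

### 4.2 The balanced dGCM

A *forecaster* is a deterministic measurable rule that predicts a response from the time, the current covariate, and earlier rounds. We feed two copies of it oppositely perturbed responses, and use their disagreement to correct the prediction of $X_t$.

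**Algorithm 2** The balanced dGCM statistic

*Input:* a forecaster, a gain $\kappa\ge1$, and working predictions $\tilde X_t\in[-1,1]$ based on $(\mathcal H_{t-1},Z_t)$. The choice $\tilde X_t=0$ is allowed.

For $t=1,\dots,n$:

1. Give $Z_t$ to both copies and obtain forecasts $p_t^+$ and $p_t^-$.
2. Put $\hat Y_t=(p_t^++p_t^-)/2$ and $\Delta_t=(p_t^+-p_t^-)/2$.
3. Let $\hat X_t$ be $\tilde X_t+\kappa\Delta_t$ clipped to $[-1,1]$, and put $e_t=X_t-\hat X_t$.
4. Give the responses $Y_t+e_t$ and $Y_t-e_t$ to the respective copies.

*Output:* $S_s=\sum_{t\le s}(X_t-\hat X_t)(Y_t-\hat Y_t)$ for $s\in[n]$.

**Theorem 4.1.** *Suppose $\bar Y_t=g^*_t(Z_t)$. Suppose also that, for some $B\ge0$, the forecaster satisfies*

$$\sum_{t\le s}\{(y_t-p_t)^2-(y_t-g_t^*(z_t))^2\}\le B\tag{5}$$

*for all $s\le n$, all covariates, and all responses $y_t\in[-3,3]$.*

*(a) With $x=\log(5/\alpha)$, we have with probability at least $1-\alpha$*

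$$\max_{s\le n}\Big|S_s-\sum_{t\le s}c_t\Big|\le q:=\frac B2+\frac{4n}\kappa+2x+4\sqrt{2nx}.$$

*Thus rejecting when $\max_s|S_s|>q$ gives level $\alpha$, and power at least $1-\alpha$ when $nr>2q$.*

*(b) Suppose $B=o(\sqrt n)$ and $\sqrt n\ll\kappa\ll n/(B+1)$. If $\sum_t(\bar X_t-\tilde X_t)^2=o_P(n)$, then*

$$\max_{s\le n}\Big|S_s-\sum_{t\le s}\varepsilon_t\xi_t\Big|=o_P(\sqrt n).$$

The working model for $X$ can therefore be wrong without affecting validity. If it is consistent at any rate, the statistic is equivalent to the oracle statistic. For a regression spanned by $K$ bounded features with bounded coefficients, the Vovk–Azoury–Warmuth forecaster gives $B=O(K\log n)$ [CL06, Chapter 11].

### 4.3 Minimax rates

Consider the following game. At each time $t\le n$, an adversary either skips the round or reveals $v_t$. In the second case, the forecaster announces $p_t$ and the adversary then reveals $y_t\in[-4,4]$. Define

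$$\mathrm{Reg}_n(\mathcal G)=\inf_{\text{forecasters}}\ \sup_{\text{plays}}\ \sup_{g\in\mathcal G}\sum_{t\text{ not skipped}}\{(y_t-p_t)^2-(y_t-g_t(v_t))^2\}.$$

Let $N(\gamma)$ be the covering number of $\mathcal G$ for the norm $\|g\|_n^2=n^{-1}\sum_t\sup_vg_t(v)^2$, and put

$$\mathrm{Ent}_n(\mathcal G)=\inf_{\gamma>0}\{\log N(\gamma)+n\gamma^2\}.$$

For a design $v\in\mathcal V^n$, define $\mathrm{Ent}_n(\mathcal G;v)$ in the same way from $n^{-1}\sum_tg_t(v_t)^2$.

**Theorem 4.2.** *For every $n$ and every $\mathcal G$, with constants depending only on $\alpha$,*

$$r_n^{(1)}(\mathcal G)\asymp\frac1{\sqrt n}+\frac{\mathrm{Reg}_n(\mathcal G)}n,$$

*and*

$$\frac1{\sqrt n}+\sup_v\frac{\mathrm{Ent}_n(\mathcal G;v)}n\ \lesssim\ r_n^{(2)}(\mathcal G)\ \lesssim\ \frac1{\sqrt n}+\frac{\mathrm{Ent}_n(\mathcal G)}n.$$

### 4.4 Sharp thresholds for nonstationarity

Suppose $g_t(v)=a_t\phi(v)$, where $\phi$ is known, $\max|\phi|=1$, and the path $a$ lies in a set $\mathcal A\subset[-\frac12,\frac12]^n$. The case $\phi\equiv1$ is a trend. The two entropies in Theorem 4.2 then agree, so it determines $r_n^{(2)}$ for every $\mathcal A$.

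**Corollary 4.1.** *The rate $r_n^{(2)}$ has the order shown below. So does $r_n^{(1)}$, provided that $\beta>\frac12$ in the last row. The constants there may depend on $\beta$.*

| Paths | Rate | Order $n^{-1/2}$ exactly when |
|---|---|---|
| Total variation at most $\Gamma\in[1,n]$ | $n^{-1/2}+(\Gamma/n)^{2/3}$ | $\Gamma=O(n^{1/4})$ |
| Piecewise constant with at most $k\in[2,n^{3/4}]$ breaks | $n^{-1/2}+k\log(n)/n$ | $k=O(\sqrt n/\log n)$ |
| Hölder in $t/n$ with exponent $\beta\in(0,1]$ and constant 1 | $n^{-1/2}+n^{-2\beta/(2\beta+1)}$ | $\beta\ge\frac12$ |

## 5 Future Work

Two features of our lower bounds suggest further questions. First, the profile in Theorem 3.1(b) depends on the classes and may decay slowly, and Assumption 3.1 controls dependence only on average over time. We do not claim necessity of (4) for a prescribed profile.

Second, Theorem 4.2 uses nulls under which the errors of $Y$ are independent, but its covariate $U_t$ reacts to earlier observations. Without such feedback, faster rates can be possible, as they are for variance estimation with a fixed design [Wan+08]. The boundary for a prescribed fast rate of mixing remains open.

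Finally, Algorithm 1 establishes universality but is not computationally practical. An efficient universal test and a treatment of unbounded observations would both be valuable.

## A Extensions

### A.1 Power against general conditional dependence

Enumerate all triples of monomials $(\phi_k(x),\phi'_k(y),\phi''_k(z))$, $k\ge1$. Let $\rho_{t,k}$ be the expected conditional covariance of $\phi_k(X_t)\phi''_k(Z_t)/3$ and $\phi'_k(Y_t)/3$ given $Z_t$. Put $I_t=\sum_k2^{-k}\rho_{t,k}^2$. Since moments determine compactly supported laws, $I_t=0$ exactly when $X_t\perp\!\!\!\perp Y_t\mid Z_t$.

Suppose that Assumption 3.1 holds and that each transformed pair satisfies Assumption 3.2 and (4). Suppose also that each sequence $(\rho_{t,k})_t$ comes from a zero-entropy class $\mathcal W_k$. Then (3) is attainable against $n^{-1}\sum_tI_t\ge r$.

Indeed, choose $K$ with $2^{-K}\le r/2$. Under this alternative, $n^{-1}\sum_t\rho_{t,k}^2\ge r/2$ for some $k\le K$. This is (2) with weights $w_t=\rho_{t,k}$ and separation $r/2$. The transformations are Lipschitz, so they only rescale the profile. It suffices to apply Theorem 3.1(a) to the first $K$ pairs at level $\alpha/K$.

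### A.2 Autocorrelated errors

Here $\xi_t$ and $\rho_t$ are as in Subsection 2.1, so the result applies to the null hypothesis (1).

**Proposition A.1.** *Suppose (5) holds for $g_t^*(Z_t)=\mathbb E(Y_t\mid Z_t)$ along every subsequence of times. Suppose that for all $t$ and $l\ge1$,*

$$\|\mathbb E(\xi_t\mid Z_t,\mathcal H_{t-l})\|_{L^2}\le\vartheta_l,\qquad\|\mathbb E(X_t\xi_t\mid\mathcal H_{t-l})-\rho_t\|_{L^2}\le\vartheta_l,$$

*where $\vartheta_l\le2$. Run Algorithm 2 separately on each residue class modulo $m$, with $\tilde X_t=0$ and $\kappa=n$. Sum the residual products in time order. Then*

$$\mathbb E\max_s\Big|S_s-\sum_{t\le s}\rho_t\Big|\le C\Big\{\sqrt n\Big(1+\sum_{l<m}\vartheta_l\Big)+n\vartheta_m+m(B+1)\Big\}.$$

Under geometric decay, root-$n$ testing is therefore possible whenever $B=O(\sqrt n/\log n)$.

## B Auxiliary Results

### B.1 Results from the literature

**Variational principle** [Wal82, Corollary 8.6.1]. A homeomorphism of a compact metric space with positive topological entropy has an ergodic invariant probability measure of positive entropy.

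**Weak Pinsker theorem** [Aus18, Theorem A]. For every $\epsilon>0$, an ergodic automorphism of a standard probability space is isomorphic to the product of a Bernoulli shift and an automorphism of entropy less than $\epsilon$.

**Exponential weights** [CL06, Section 3.3]. Suppose the responses and the forecasts of $N$ experts lie in $[-b,b]$. There is a forecaster with values in $[-b,b]$ whose cumulative square loss never exceeds that of the best expert by more than $8b^2\log N$.

### B.2 Auxiliary lemmas

**Lemma B.1.** *Under Assumption 3.1, let $\chi_1,\dots,\chi_n$ be functions bounded by 2 with a common concave modulus of continuity $\varpi_0$. For finite $\mathcal A\subset[-1,1]^n$ and any $m$,*

$$\mathbb E\max_{u\in\mathcal A}\Big|\frac1n\sum_tu_t\{\chi_t(W_t)-\mathbb E\chi_t(W_t)\}\Big|\le2\varpi_0(\delta_m)+\sqrt{\frac{8m\log(2|\mathcal A|)}n}.$$

**Proof:** By Jensen's inequality, replacing $W$ by $W'$ costs at most $2\varpi_0(\delta_m)$. Within each residue class modulo $m$, the summands are then independent. By Hoeffding's lemma, a class of size $n_i$ contributes at most $n^{-1}\sqrt{8n_i\log(2|\mathcal A|)}$. Finally, $\sum_i\sqrt{n_i}\le\sqrt{mn}$. □

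**Lemma B.2.** *Let $\zeta_t$ be martingale differences whose conditional ranges have length at most 2, and let $a_t$ be predictable. For $b,x>0$,*

$$\mathbb P\Big(\max_s\sum_{t\le s}(2a_t\zeta_t-ba_t^2)\ge2x/b\Big)\le e^{-x}.$$

**Proof:** By Hoeffding's lemma, $\exp\sum_{t\le s}(ba_t\zeta_t-b^2a_t^2/2)$ is a supermartingale. Apply Ville's inequality. □

A *scenario* consists of a random vector $y\in\{-4,4\}^n$, variables $A_t\in\{0,1\}$ and $v_t\in\mathcal V$ that are functions of $y_{<t}$, and an element $G\in\mathcal G$ that is a function of $y$. With $\mu_t=\mathbb E(y_t\mid y_{<t})$, its *value* is

$$\mathbb E\sum_tA_t\{(y_t-\mu_t)^2-(y_t-G_t(v_t))^2\}.$$

The next lemma adapts [RS14] to our game.

**Lemma B.3.** *$\mathrm{Reg}_n(\mathcal G)$ is at most the supremum of the values of scenarios. Moreover, for all $\gamma>0$,*

$$\mathrm{Reg}_n(\mathcal G)\le C\Big\{\log 2N(\gamma)+n\gamma^2+\sqrt n\int_0^\gamma\sqrt{\log2N(\epsilon)}\,d\epsilon\Big\}.\tag{6}$$

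**Proof:** We may take $\mathcal G$ countable. For bounded $\ell:\mathcal G\to\mathbb R$, let $\Lambda_t(\ell)$ be the supremum of $\mathbb E\,\ell(G)$ plus the value, over scenarios on rounds $t+1,\dots,n$. The map $\Lambda_t$ is convex, monotone, and commutes with adding constants. It is lower semicontinuous in the product topology, hence measurable. Also $\Lambda_n(\ell)=\sup\ell$, and skipping a round gives $\Lambda_t\le\Lambda_{t-1}$.

Let $\ell$ be the regret against each $g$ before round $t$, and suppose $v$ is revealed. The function

$$k(y)=\Lambda_t\big(g\mapsto\ell(g)+2yg_t(v)-g_t(v)^2\big)$$

is convex and 1-Lipschitz. Forecast $p=(k(4)-k(-4))/16\in[-\frac12,\frac12]$. After the response $y$, the value of $\Lambda_t$ at the updated regret is $k(y)+p^2-2yp$. This expression is the same at $y=4$ and $y=-4$.

The common value is at most $\Lambda_{t-1}(\ell)$, because a scenario can play $v$, draw $y_t=\pm4$ with mean $p$, and continue nearly optimally. By convexity, the bound holds for all $y\in[-4,4]$. The potential thus never increases, and the final regret is at most $\Lambda_0(0)$. This proves the first claim.

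For (6), let $G'$ be the point of a minimal $\gamma$-net nearest to $G$. Put $a_t=G_t(v_t)$ and $a'_t=G'_t(v_t)$. Since $(a_t-\mu_t)^2\ge\frac12(a'_t-\mu_t)^2-(a_t-a_t')^2$, the value is at most

$$\mathbb E\sum_tA_t\{2(y_t-\mu_t)(a_t'-\mu_t)-\tfrac12(a_t'-\mu_t)^2\}+n\gamma^2+2\mathbb E\sum_tA_t(y_t-\mu_t)(a_t-a'_t).$$

Lemma B.2 and a union bound over the net bound the first term by $C\log2N(\gamma)$. By Azuma's inequality, the process $g\mapsto\sum_tA_t(y_t-\mu_t)g_t(v_t)$ has sub-Gaussian increments for $4\sqrt n\|\cdot\|_n$. Dudley's bound [VW96, Corollary 2.2.8] handles the last term. □

**Lemma B.4.** *Fix $g^0\in\mathcal G$ and $1\le\lambda\le n$. Let $Q$ be a mixture of nulls from Model 1 under which $c_t\in[0,1]$ and $\bar Y_t=g_t^0(V_t)+U_t$. There is an alternative in Model 1 with $\sum_tc_t\ge\lambda-1$ almost surely, against which every level-$\alpha$ test has power at most*

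$$\alpha+Q\Big(\sum_tc_t<\lambda\Big).$$

*The same holds for Model 2 if also $\bar X_t=\bar Y_t$ under $Q$.*

**Proof:** The process $\sum_{t\le s}c_t+n-s$ starts at $n$, ends at $\sum_tc_t$, and decreases by an amount in $[0,1]$ at each step. Follow $Q$ until it first drops below $\lambda$. Afterwards, let $X_t=Y_t$ be a fresh fair sign, hold $V_t$ fixed, and put $U_t=-g^0_t(V_t)$.

The formulas for the conditional means remain valid, and $c_t=1$ after the switch. Hence the total is at least $\lambda-1$. The switch has probability $Q(\sum_tc_t<\lambda)$, and a level-$\alpha$ test rejects with probability at most $\alpha$ under $Q$. □

## C Proofs

### C.1 Proof of Theorem 3.1(a)

**Step 1 (Dictionaries):** Choose $\gamma\le r/32$ with $1/\gamma\in\mathbb N$. Choose the partition of unity and points $z_j$ so that every function with modulus $\varpi$ stays within $\gamma$ of its value at $z_j$ on the support of $\psi_j$.

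There are $(2/\gamma+1)^L=n^{o(1)}$ words, and so at most $e^{o(n)}$ dictionaries. Each has at most $e^{\nu(n+L)}$ concatenations. Therefore

$$\log|\mathcal D_n|\le\nu n+o(n).$$

If $h(\mathcal S)=0$, then $N_L(\mathcal S,\gamma)\le e^{\nu L}$ for large $n$. Round a minimal cover to the grid. By shift invariance, every element of $\mathcal S$ is then within $2\gamma$ of some element of $\mathcal D_n$, uniformly on $[n]$. We apply this to $\mathcal W$ and, for each $j$, to whichever of $\mathcal F(z_j)$ and $\mathcal G(z_j)$ has zero entropy.

**Step 2 (Noise Terms):** Consider the $2J+1$ sequences of functions

$$xy-f_t(z)g_t(z),\qquad\psi_j(z)(x-f_t(z)),\qquad\psi_j(z)(y-g_t(z)).$$

At $W_t$, the first has mean $\rho_t$ and the others have mean zero. They share a concave modulus $\varpi_0$ determined by $\varpi$ and the partition.

Let $\mathcal A$ consist of the coordinatewise products of two elements of $\mathcal D_n$. It contains $\mathcal D_n$, since the all-ones vector lies in $\mathcal D_n$. Let $\zeta$ be the largest of the $2J+1$ corresponding maxima in Lemma B.1. Uniformly over the model,

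$$\mathbb E\zeta\le(2J+1)\big\{2\varpi_0(\delta_m)+\sqrt{16m\nu}+o(1)\big\}.$$

Choose $m$ large and then $\nu$ small. By Markov's inequality, for large $n$ we have with probability at least $1-\alpha$

$$(2J+1)\zeta+4\sqrt{J\zeta}\le r/8.\tag{7}$$

**Step 3 (Bias Term):** Abbreviate $f_t(Z_t)$ and $g_t(Z_t)$ by $f_t$ and $g_t$. Put $\langle a,b\rangle_j=n^{-1}\sum_t\psi_j(Z_t)a_tb_t$ and $\pi_j=\langle1,1\rangle_j$, so that $\sum_j\pi_j=1$.

Suppose $h(\mathcal G(z_j))=0$. By Step 1, some $u\in\mathcal D_n$ satisfies $|g_t-u_t|\le3\gamma$ whenever $\psi_j(Z_t)>0$. Comparing the squared errors of $\hat g^j$ and $u$ gives

$$\|g-\hat g^j\|_j^2\le\|g-u\|_j^2+2\langle\xi,\hat g^j-u\rangle_j\le9\gamma^2\pi_j+4\zeta.$$

Since $|f_t-\hat f_t^j|\le2$, the Cauchy–Schwarz inequality yields

$$\big\langle|f-\hat f^j|,|g-\hat g^j|\big\rangle_j\le6\gamma\pi_j+4\sqrt{\pi_j\zeta}.$$

By symmetry, this also holds if $h(\mathcal F(z_j))=0$. By (4), it holds for every $j$. The sum over $j$ is at most $6\gamma+4\sqrt{J\zeta}$.

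**Step 4 (Level and Power):** Expanding the residual products gives

$$\hat R_t=X_tY_t-f_tg_t+\sum_j\psi_j(Z_t)\big\{(f_t-\hat f^j_t)(g_t-\hat g_t^j)-\varepsilon_t\hat g_t^j-\xi_t\hat f_t^j\big\}.$$

On the event (7), it follows that

$$\max_{w\in\mathcal D_n}\Big|\frac1n\sum_tw_t(\hat R_t-\rho_t)\Big|\le(2J+1)\zeta+6\gamma+4\sqrt{J\zeta}\le\frac{5r}{16}.$$

Under the null, the statistic is therefore below $r/2$. Under the alternative, Step 1 and $|\rho_t|\le1$ show that it is at least $r-2\gamma-5r/16>r/2$. □

### C.2 Proof of Theorem 3.1(b)

**Step 1 (Independent Inputs):** By the variational principle, $\mathcal F(z)$ carries an ergodic invariant measure of positive entropy. Apply the weak Pinsker theorem with $\epsilon$ below this entropy. Every Bernoulli shift is a coordinatewise image of an iid uniform sequence $\eta=(\eta_i)_{i\in\mathbb Z}$. We obtain a measure-preserving system $(\Omega_1,T_1)$ and a measurable function $\Phi$, bounded by $\frac13$, such that

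$$F_t=\Phi\big(T_1^t\omega_1,(\eta_{t+i})_{i\in\mathbb Z}\big)$$

defines a sequence in $\mathcal F(z)$ for almost every $(\omega_1,\eta)$.

The function $\Phi$ is not almost surely a function of $\omega_1$ alone. Otherwise the original system would be a factor of a system with smaller entropy.

Construct $G_t=\Psi(T_2^t\omega_2,(\eta'_{t+i})_i)$ in $\mathcal G(z)$ in the same way. Give $\omega=(\omega_1,\omega_2)$ the product measure, which is preserved by $T=T_1\times T_2$. We will eventually fix $\omega$, leaving only the inputs random.

Let $\Phi_l$ and $\Psi_l$ be obtained by integrating out all inputs with index outside $[-l,l]$. Put

$$e_l(\omega)=\int|\Phi-\Phi_l|\,d\eta+\int|\Psi-\Psi_l|\,d\eta'.$$

By martingale convergence, $\int e_l\,d\omega\to0$. For the same reason, there is a $k$ such that

$$a=\Phi_k-\int\Phi\,d\eta,\qquad b=\Psi_k-\int\Psi\,d\eta'$$

are both nonzero in $L^2$. Since $\omega_1$ and $\omega_2$ are independent, the function $\sigma(\omega)=\int a^2d\eta\int b^2d\eta'$ has mean $\sigma_0>0$.

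**Step 2 (Coupling):** Choose $l\ge k$ with $\int e_l\,d\omega\le\sigma_0/2$, and let $M=l+k+1$. Given $\omega$, couple $\eta$ and $\eta'$ as follows. For each $t\in M\mathbb Z$, their restrictions to $[t-k,t+k]$ have joint density

$$1+a(T_1^t\omega_1,\cdot)\,b(T_2^t\omega_2,\cdot).$$

These windows are disjoint. Different windows and all remaining coordinates are independent, and the remaining coordinates are uniform. Since $|a|,|b|\le\frac23$ and both integrate to zero, the density is valid and each of $\eta,\eta'$ remains iid uniform.

For $t\in M\mathbb Z$, the interval $[t-l,t+l]$ meets only one window. The covariance of the $l$-truncations of $F_t$ and $G_t$ is therefore

$$\int\Phi_l\,a\,d\eta\int\Psi_l\,b\,d\eta'=\sigma(T^t\omega),$$

where the integrands are evaluated at $T^t\omega$. All centered variables are bounded by $\frac23$, so undoing the truncation changes the covariance by at most $e_l(T^t\omega)$. Thus

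$$\frac1n\sum_{t\in M\mathbb Z\cap[n]}\mathrm{Cov}(F_t,G_t\mid\omega)\ge C_n(\omega):=\frac1n\sum_{t\in M\mathbb Z\cap[n]}(\sigma-e_l)(T^t\omega).\tag{8}$$

**Step 3 (Fixing $\omega$):** Put $r=\sigma_0/(8M)$ and let $n\ge M$. Then $C_n\le1$ and $\int C_n\,d\omega\ge2r$, so $C_n\ge r$ with probability at least $r$.

Choose $l_1<l_2<\cdots$, independently of $n$, with $\int e_{l_i}\,d\omega\le r4^{-i}/2$. By Markov's inequality and a union bound,

$$\frac1n\sum_{t=1}^ne_{l_i}(T^t\omega)\le2^{-i}\quad\text{for all }i\ge1\tag{9}$$

outside a set of probability at most $r/2$. Fix an $\omega$ that satisfies (9) and $C_n\ge r$, and for which $F\in\mathcal F(z)$ and $G\in\mathcal G(z)$ almost surely. By Fubini's theorem, the last requirement excludes only a null set.

The pair of $l_i$-truncated processes is $m$-dependent whenever $m>2l_i+2k$, because no window then meets the inputs of both the past and the future. Let

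$$\delta_m=\min\{2^{-i}:2l_i+2k<m\},$$

with $\delta_m=2$ if the set is empty. This profile does not depend on $n$.

**Step 4 (Exchanging Drift and Noise):** Let $F'$ and $G'$ have the laws of $F$ and $G$, and be independent of each other and of $(F,G)$. Define

$$X=F+F'-\mathbb EF,\qquad Y=G+G'-\mathbb EG,\qquad Z_t\equiv z.$$

These variables lie in the required ranges. Call their joint law $Q$.

First condition on $(F,G)$. The means are $F\in\mathcal F(z)$ and $G\in\mathcal G(z)$, and the processes $X$ and $Y$ are independent. Truncating $F'$ and $G'$ and using (9) verifies Assumption 3.1. When $\delta_m=2$, the constant process $(0,0,z)$ suffices. The conditional law thus belongs to $\mathcal P_{0,n}$.

Next condition on $(F',G')$. The means are now $F'$ and $G'$, and the errors are $F-\mathbb EF$ and $G-\mathbb EG$. Assumption 3.1 follows by truncating $F$ and $G$. Also $\rho_t=\mathrm{Cov}(F_t,G_t)$, so (8) gives (2). This conditional law belongs to $\mathcal P_{1,n}$.

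Hence $Q$ is both a mixture of nulls and a mixture of alternatives, and

$$\inf_{P\in\mathcal P_{1,n}}\mathbb E_P\varphi\le\mathbb E_Q\varphi\le\sup_{P\in\mathcal P_{0,n}}\mathbb E_P\varphi.$$

**Step 5 (Special Cases):** If $\mathcal F(z)=\mathcal G(z)$, replace the coupling by $G=F$. In Step 3, use $M=1$ and replace $\sigma-e_l$ by $\mathrm{Var}(F_0\mid\omega)$, whose positive mean serves as $\sigma_0$.

If both classes are convex, they contain $\mathbb EF$ and $\mathbb EG$, since they are compact. Obtain $X$ and $Y$ by adding independent iid uniform errors on $[-\frac13,\frac13]$ to $F$ and $G$. The resulting law belongs to $\mathcal P_{1,n}$, and its conditional laws given $(F,G)$ are nulls with iid errors. □

### C.3 Proof of Theorem 4.1

**Step 1 (Regret Inequalities):** Sums run over $t\le s$. Put

$$M_s^\pm=\sum\{2(p_t^\pm-\bar Y_t)\xi_t-(p_t^\pm-\bar Y_t)^2\}.$$

The responses $Y_t\pm e_t$ lie in $[-3,3]$. Expanding (5) for each copy and substituting $p_t^\pm=\hat Y_t\pm\Delta_t$ gives

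$$\pm2\sum(\bar Y_t-\hat Y_t)e_t\le B+M_s^\pm+2\sum\Delta_te_t.\tag{10}$$

**Step 2 (Balancing):** Put $D_t=\hat X_t-\tilde X_t$. Clipping is the projection onto $[-1,1]$, which contains $X_t$. Hence $(\kappa\Delta_t-D_t)e_t\le0$. Since $e_t=\varepsilon_t+(\bar X_t-\tilde X_t)-D_t$,

$$2\kappa\Delta_te_t\le2D_te_t\le(2D_t\varepsilon_t-D_t^2)+2(\bar X_t-\tilde X_t)^2-\tfrac12D_t^2.$$

By Lemma B.2, with probability at least $1-3e^{-x}$, the processes $M^+_s$, $M^-_s$, and $\sum(2D_t\varepsilon_t-D_t^2)$ all stay below $2x$. Write $E=\sum_{t\le n}(\bar X_t-\tilde X_t)^2\le4n$. Since $\sum(\bar Y_t-\hat Y_t)e_t=S_s-\sum e_t\xi_t$, on this event we have, for all $s$,

$$2\Big|S_s-\sum e_t\xi_t\Big|+\frac1{2\kappa}\sum D_t^2\le B+4x+\frac{2E}\kappa.\tag{11}$$

**Step 3 (Conclusion):** We have $\mathbb E_t(e_t\xi_t)=c_t$ and $|e_t\xi_t|\le4$. The maximal Azuma–Hoeffding inequality gives $\max_s|\sum(e_t\xi_t-c_t)|\le4\sqrt{2nx}$ with probability at least $1-2e^{-x}$. Together with (11), this proves (a).

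Under the assumptions of (b), inequality (11) holds for arbitrary fixed $x$ and gives

$$\max_s\Big|S_s-\sum e_t\xi_t\Big|=o_P(\sqrt n),\qquad\sum_{t\le n}D_t^2=o_P(n).$$

By boundedness, $\mathbb E\sum_{t\le n}(\bar X_t-\hat X_t)^2=o(n)$. Doob's inequality for the martingale $\sum(e_t-\varepsilon_t)\xi_t=\sum(\bar X_t-\hat X_t)\xi_t$ proves (b). □

### C.4 Proof of Theorem 4.2

**Step 1 (Upper Bounds):** For each $\theta\in n^{-1}\mathbb Z\cap[-1,1]$, run a nearly minimax forecaster for $\mathcal G$ on the responses $y_t-\theta U_t\in[-4,4]$. Add $\theta U_t$ to its forecasts and clip them to $[-3,3]$. Combine these forecasts by exponential weights. Rounding $\theta$ costs $O(1)$ in total, so (5) holds throughout $\mathcal G^+$ with $B=\mathrm{Reg}_n(\mathcal G)+C\log(2n)$. Theorem 4.1(a) with $\kappa=n$ gives the upper bound for Model 1.

For Model 2, form experts from a $\gamma$-net of $\mathcal G$ and the same grid, clipped to $[-1,1]$. Predict $X_t$ and $Y_t$ separately by exponential weights. Taking expectations in the regret bound gives

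$$\mathbb E\sum_t(\bar Y_t-\hat Y_t)^2\le n(\gamma+1/n)^2+8\log\{(2n+1)N(\gamma)\},$$

and likewise for $X$. The residual product has conditional mean $c_t+(\bar X_t-\hat X_t)(\bar Y_t-\hat Y_t)$. By the Doob and Cauchy–Schwarz inequalities, its partial sums $S_s$ satisfy

$$\mathbb E\max_s\Big|S_s-\sum_{t\le s}c_t\Big|\le C\{\sqrt n+\mathrm{Ent}_n(\mathcal G)\}$$

for a nearly optimal $\gamma$. Markov's inequality gives the test.

**Step 2 (The Parametric Term):** Fix $g^0\in\mathcal G$. Hold $V_t$ fixed, and take $U_t=-g_t^0(V_t)$ and $\theta=1$. Compare iid pairs of fair signs with correlations $0$ and $r$. Their $\chi^2$-divergence is $(1+r^2)^n-1$. Hence $r_n^{(i)}\gtrsim n^{-1/2}$ in both models.

The remaining steps use the following fact. Let $a\in[-\frac12,\frac12]$ be a function of a latent variable $\Upsilon$. Given $\Upsilon$, let $Y,Y'$ be independent signs with mean $a$. Their mutual information with $\Upsilon$ satisfies

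$$I(\Upsilon;Y,Y')\le2\,\frac{\mathrm{Var}(a)}{1-(\mathbb Ea)^2}\le\tfrac83\mathrm{Var}(a).\tag{12}$$

To see this, bound the information by the average Kullback–Leibler divergence from independent signs with mean $\mathbb Ea$. Then bound the divergence of each sign by its $\chi^2$-divergence.

Both constructions below have $c_t\in[0,1]$. Given $\lambda\ge1$, let $\tau$ be the first $s$ with $\sum_{t\le s}c_t\ge\lambda$, or $n$ if there is none. Then $\sum_{t\le\tau}c_t\le\lambda+1$, and $\sum_{t\le n}c_t<\lambda$ implies $\tau=n$.

**Step 3 (Entropy):** Fix a design $v$ with $K=\mathrm{Ent}_n(\mathcal G;v)>0$, and define $\gamma$ by $n\gamma^2=K/2$. The covering number at radius $\gamma$ is at least $e^{K/2}$. So there is a finite $\gamma$-separated set of at least this size. Draw $G$ uniformly from it and put $a_t=G_t(v_t)$.

Given $G$, let all the $X_t,Y_t$ be independent signs with means $a_t$. Set

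$$V_t=v_t,\qquad U_t=\bar a_t-g^0_t(v_t),\qquad\bar a_t=\mathbb E(a_t\mid\mathcal H_{t-1}).\tag{13}$$

Given $G$, this is a null in Model 2 with $\theta=0$. Under the mixture $Q$, we have $\bar X_t=\bar Y_t=g_t^0(V_t)+U_t$ and $c_t=\mathrm{Var}(a_t\mid\mathcal H_{t-1})$.

By (12) and the chain rule, the data up to $\tau$ carry information at most $\frac83(\lambda+1)$ about $G$. If $\tau=n$ and $\sum_t(a_t-\bar a_t)^2<n\gamma^2/4$, then the point of the separated set nearest to $\bar a$ is $G$. Also $\mathbb E\sum_{t\le\tau}(a_t-\bar a_t)^2\le\lambda+1$. The Markov and Fano inequalities give

$$Q(\tau=n)\le\frac{4(\lambda+1)}{n\gamma^2}+\frac{\frac83(\lambda+1)+\log2}{K/2}\le\frac{15(\lambda+1)}K.\tag{14}$$

**Step 4 (Regret):** Now let $K=\mathrm{Reg}_n(\mathcal G)>0$. By Lemma B.3, some scenario has value at least $K-1$. Draw its whole vector $y$ as a latent variable, and put $a_t=G_t(v_t)$. Given $y$, let all the $Y_t,Y_t'$ be independent signs with means $a_t$. Define the covariates by (13), and let

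$$X_t=\tfrac12Y'_t+\tfrac1{16}s_ty_t,$$

where $s_t\in\{-1,1\}$ is the sign of $\mathrm{Cov}(y_t,a_t\mid\mathcal H_{t-1})$.

Together with the past, $X_t$ determines both $Y_t'$ and $y_t$. Thus $\mathcal H_t=\sigma(y_{\le t},Y_{\le t},Y'_{\le t})$, and $Z_t$ is $\mathcal H_{t-1}$-measurable. Given $y$, the variable $Y_t$ is independent of $(X_t,Z_t,\mathcal H_{t-1})$, so the conditional law is a null in Model 1. Under the mixture $Q$, we have $\bar Y_t=g^0_t(V_t)+U_t$ and

$$c_t=\tfrac12\mathrm{Var}(a_t\mid\mathcal H_{t-1})+\tfrac1{16}\big|\mathrm{Cov}(y_t,a_t\mid\mathcal H_{t-1})\big|.\tag{15}$$

Let $O_t=(Y_t,Y_t')\mathbb 1\{t\le\tau\}$ and $\mathcal K_t=\sigma(y_{\le t},O_{\le t})$. The event $\{t\le\tau\}$ belongs to $\mathcal K_{t-1}$, and on it $\mathcal K_{t-1}$ agrees with $\mathcal H_{t-1}$. Put

$$\tilde\mu_t=\mathbb E(y_t\mid\mathcal K_{t-1}),\qquad J_t=A_t\{(y_t-\tilde\mu_t)^2-(y_t-a_t)^2\}.$$

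By orthogonality of conditional expectations,

$$K-1\le\mathbb E\sum_t(\tilde\mu_t-\mu_t)^2+\mathbb E\sum_{t\le\tau}J_t+\mathbb E\sum_{t>\tau}J_t.\tag{16}$$

**Step 4.1:** The first term measures what the observations reveal about future values of $y$. We have

$$\begin{aligned}
\mathbb E\sum_t(\tilde\mu_t-\mu_t)^2&\overset{(1)}\le32\sum_t\sum_{s<t}I(y_t;O_s\mid y_{<t},O_{<s})\\
&\overset{(2)}\le32\sum_sI(y_{\ge s};O_s\mid y_{<s},O_{<s})\\
&\overset{(3)}\le32\cdot\tfrac83\,\mathbb E\sum_{s\le\tau}\mathrm{Var}(a_s\mid\mathcal H_{s-1})\\
&\overset{(4)}\le171(\lambda+1).
\end{aligned}$$

Here (1) uses Pinsker's inequality and the chain rule in $s$, and (2) uses the chain rule in $t$. Line (3) applies (12) conditionally, and (4) uses (15).

**Step 4.2:** Write $J_t=A_t\{2(y_t-\tilde\mu_t)(a_t-\tilde\mu_t)-(a_t-\tilde\mu_t)^2\}$. On $\{t\le\tau\}$, its conditional mean is at most $2|\mathrm{Cov}(y_t,a_t\mid\mathcal H_{t-1})|\le32c_t$. The second term of (16) is therefore at most $32(\lambda+1)$.

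**Step 4.3:** Take a forecaster with worst-case regret at most $K+1$. Run it on the rounds with $t>\tau$ and $A_t=1$, skipping the others. Its forecasts are $\mathcal K_{t-1}$-measurable, so its expected loss on these rounds is at least that of $\tilde\mu_t$. Its regret against $G$ is at most $(K+1)\mathbb 1\{\tau<n\}$. The third term of (16) is therefore at most $(K+1)Q(\tau<n)$.

Combining the three bounds gives $(K+1)Q(\tau=n)\le203(\lambda+1)+2$, and so

$$Q(\tau=n)\le205(\lambda+1)/K.\tag{17}$$

**Step 5 (Conclusion):** In both cases $K\le4n$, as follows from taking $\gamma=1$ or forecasting zero. Choose $\lambda+1=(1-2\alpha)K/410$, so that $\lambda\le n$. If $\lambda<2$, then $K$ is bounded and Step 2 already gives the lower bound.

Otherwise apply Lemma B.4 with (14) or (17). It gives an alternative with separation $(\lambda-1)/n\gtrsim K/n$ against which every level-$\alpha$ test has power at most $\frac12<1-\alpha$. □

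### C.5 Proof of Corollary 4.1

Note that $r_n^{(2)}\le r_n^{(1)}$. Also, $N$ paths at mutual distance at least $D$ give $\mathrm{Ent}_n\ge\min(\log N,nD^2/4)$. We may assume that $n$ and the number $K$ of blocks below are large, since otherwise the term $n^{-1/2}$ dominates.

*Total variation.* Each path is a difference of two monotone sequences bounded by $2\Gamma$. Hence $\log N(\gamma)\le C\Gamma/\gamma$ [VW96, Theorem 2.7.5]. With $\gamma=(\Gamma/n)^{1/3}$, bound (6) gives $\mathrm{Reg}_n\lesssim n^{1/3}\Gamma^{2/3}$.

Conversely, take $K=\lfloor n^{1/3}\Gamma^{2/3}\rfloor$ blocks of length $\lfloor n/K\rfloor$. Let the path equal $0$ or $\gamma/2$ on each block, and $0$ elsewhere. Its variation is at most $\Gamma$. The Gilbert–Varshamov bound gives $e^{\Omega(K)}$ such paths with $nD^2\gtrsim K$.

*Breaks.* Here $\log N(\gamma)\le Ck\log(2n/\gamma)$ for $\gamma\le1$. With $\gamma=1/n$, bound (6) gives $\mathrm{Reg}_n\lesssim k\log n$.

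Conversely, take $j=\lfloor k/2\rfloor$ segments, each containing $q\ge n^{1/5}$ slots of length $\lceil\log n\rceil$. Let the path equal $\frac12$ on one slot per segment, and $0$ elsewhere. Greedy selection gives $(\sqrt q/2)^j$ paths that differ pairwise in at least $j/2$ segments. Thus $\mathrm{Ent}_n\gtrsim k\log n$.

*Hölder paths.* Here $\log N(\gamma)\le C\gamma^{-1/\beta}$ [VW96, Theorem 2.7.1]. The choice $\gamma=n^{-\beta/(2\beta+1)}$ gives $\mathrm{Ent}_n\lesssim n^{1/(2\beta+1)}$. For $\beta>\frac12$, bound (6) gives the same order for $\mathrm{Reg}_n$.

Conversely, take $K=\lfloor n^{1/(2\beta+1)}\rfloor$ equal blocks. On each, let the path be either zero or a tent whose height is a small multiple of $K^{-\beta}$. The Gilbert–Varshamov bound gives $\mathrm{Ent}_n\gtrsim K$. Theorem 4.2 now yields all three rows. □

### C.6 Proof of Proposition A.1

Inequality (10) holds within each residue class, with $g^*_t(Z_t)$ in place of $\bar Y_t$. The projection inequality gives $2\kappa\Delta_te_t\le2\hat X_t(X_t-\hat X_t)\le\frac12$, so the last term of (10) is at most $\frac12$.

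Put $b_t=\mathbb E(\xi_t\mid Z_t,\mathcal H_{t-m})$ and $a_t=p_t^\pm-g_t^*(Z_t)$. Then

$$2a_t\xi_t-a_t^2\le\{2a_t(\xi_t-b_t)-\tfrac12a_t^2\}+2b_t^2.$$

Lemma B.2 applies to the term in braces along each residue class. Summing over classes and using $\vartheta_m^2\le2\vartheta_m$ gives

$$\mathbb E\max_s\Big|S_s-\sum_{t\le s}e_t\xi_t\Big|\le C\{m(B+1)+n\vartheta_m\}.$$

Next let $\zeta_t=e_t\xi_t-\rho_t$. Since $\hat X_t$ is a function of $(Z_t,\mathcal H_{t-m})$, the hypotheses give $\|\mathbb E(\zeta_t\mid\mathcal H_{t-l})\|_{L^2}\le2\vartheta_l$ for $1\le l\le m$. Decompose

$$\zeta_t=\sum_{l=0}^{m-1}\{\mathbb E(\zeta_t\mid\mathcal H_{t-l})-\mathbb E(\zeta_t\mid\mathcal H_{t-l-1})\}+\mathbb E(\zeta_t\mid\mathcal H_{t-m}).$$

For each $l$, the terms in braces are martingale differences in $t$. Their $L^2$ norms are at most $2\vartheta_l$, or a constant when $l=0$. Apply Doob's inequality for each $l$. The final term contributes at most $2n\vartheta_m$, which completes the proof. □
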